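# The Critical Learning Rate for Margin Maximization by RMSProp and Adam on Homogeneous Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Meng, Chen and Liu (2021) proved that RMSProp and momentum-free Adam with a stability constant $\varepsilon>0$ drive homogeneous neural networks to KKT points of the $L^2$ max-margin problem. For the discrete algorithms, their argument needs a learning rate $\eta=O(\sqrt\varepsilon)$. We determine how far this restriction can be relaxed. For smooth networks of degree $L$, the critical learning rate has order
$$\big(\log(1/\varepsilon)\big)^{-(1-1/L)}.$$
Below it, we prove margin maximization for RMSProp and for Adam with momentum. Above it, we construct a fixed diagonal linear network and dataset on which the conclusion fails permanently. From an open set of separating initial points, the loss stays bounded away from zero and the direction converges to one with zero margin. The construction covers every depth $L\ge2$, all decay parameters $0\le b_1\le b<1$ with $b>0$, and arbitrarily small learning rates. Its mechanism is a stable wave that travels through the training examples.

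## 1. Introduction

Implicit regularization offers one account of why overparameterized networks generalize. On homogeneous networks, gradient descent approaches KKT points of the $L^2$ max-margin problem (Lyu & Li, 2020). Wang et al. (2021) extended this result to optimizers whose conditioner is an exponential moving average. Such an average eventually forgets the early gradients, so the conditioner tends to the isotropic value $\varepsilon^{-1/2}$.

The same fact limits their theorem for the discrete algorithms. Its descent inequality requires the learning rate times the conditioner to be at most the inverse smoothness of the loss. A constant learning rate must therefore be $O(\sqrt\varepsilon)$, whereas typical values are $\eta=10^{-3}$ and $\sqrt\varepsilon=10^{-8}$. Their theorem for the continuous flow holds for every $\varepsilon>0$. One might thus expect a small learning rate, chosen independently of $\varepsilon$, to suffice.

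**Our main result** shows that the dependence on $\varepsilon$ can be weakened exponentially but cannot be removed.

**Theorem 1 (Informal).** *Run RMSProp or Adam with constant learning rate $\eta$ on a smooth $L$-homogeneous network, $L\ge2$, starting with a positive normalized margin.*

1. *If $\eta\le c\,(\log\frac1\varepsilon)^{-(1-1/L)}$, then the loss tends to zero and every limit direction is along a KKT point of the $L^2$ max-margin problem.*
2. *There are a fixed network and dataset on which both conclusions can fail for every small $\eta\ge C\,(\log\frac1\varepsilon)^{-(1-1/L)}$.*

Equivalently, the smallest safe stability constant is $\exp(-\Theta(\eta^{-L/(L-1)}))$, rather than $\Theta(\eta^2)$.

The **technical contributions** are as follows. (1) We bound the normalized margin from below, uniformly in $\varepsilon$, while the optimizer passes from sign-like to gradient-like steps. (2) We construct data on which a full-batch optimizer keeps visiting the examples in cyclic order. (3) We prove that this motion is stable for all time, and that the nonlinearity of the network holds it at a finite scale.

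## 2. Related Work

**Margin Maximization with a Stability Constant.** The closest result is Theorem 8 of Wang et al. (2021). Wang et al. (2022) included momentum for linear predictors with a sufficiently small constant learning rate. Fan & Szepesvári (2026) described the passage from sign-like to gradient-like steps for linear predictors with decreasing learning rates. They list constant learning rates and neural networks as directions for future work. Our positive result uses the same division of the trajectory, with the surrogate margin of Lyu & Li (2020).

**Margin Maximization without a Stability Constant.** For $\varepsilon=0$ and decreasing learning rates, Adam has an $L^\infty$ bias (Zhang et al., 2024; Gronich & Vardi, 2026a), as does sign descent (Tsilivis et al., 2025). Gronich & Vardi (2026b) treat constant learning rates in continuous time, assuming that the margin stays positive and the loss tends to zero. Our example includes $\varepsilon=0$ and shows that both properties can fail for the discrete algorithm. Our bound on the distance travelled by Adam adapts an argument of Xie & Li (2024), also used by Zhang et al. (2024).

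**Non-convergence of Adaptive Algorithms.** Near a nondegenerate finite minimizer, $\eta\asymp\sqrt\varepsilon$ is the true stability threshold, and cycles can occur (Bock & Weiß, 2019; Loh et al., 2026). Separable classification has no such minimizer. Reddi et al. (2018) showed that Adam can move in the wrong direction when it is fed a periodic sequence with rare large gradients. We use their idea. In our setting the sequence cannot be prescribed, so the optimizer has to generate it from one fixed smooth loss.

## 3. Preliminaries

For data $\{(x_i,y_i)\}_{i=1}^N$ and a network $\Phi$ with parameters $w\in\mathbb R^p$, let
$$q_i(w)=y_i\Phi(w,x_i),\qquad q_{\min}=\min_iq_i,\qquad \mathcal L(w)=\sum_{i}\ell(q_i(w)).$$
Here $\ell(q)$ is $e^{-q}$ or $\log(1+e^{-q})$. Put $Q=\ell^{-1}(\mathcal L)\le q_{\min}$. The *normalized margin* is $q_{\min}(w)/\|w\|^L$, and the *surrogate margin* is $\tilde\gamma=Q(w)/\|w\|^L$.

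### 3.1 Adaptive Algorithms

Fix $0<b<1$ and $0\le b_1\le b$. Write $f(k)=-\nabla\mathcal L(w(k))$. Starting from $U(-1)=M(-1)=0$, define coordinatewise
$$U(k)=b_1U(k-1)+f(k),\qquad M(k)=bM(k-1)+f(k)^2,$$
$$w(k+1)=w(k)+\eta s(k),\qquad s(k)=\frac{u(k)}{\sqrt{\varepsilon+m(k)}}.$$
**Adam** takes $u(k)=\frac{1-b_1}{1-b_1^{k+1}}U(k)$ and $m(k)=\frac{1-b}{1-b^{k+1}}M(k)$. **RMSProp** takes $b_1=0$, $u=f$ and $m=(1-b)M$. Wang et al. (2021) study these algorithms with $b_1=0$.

**Assumption 1.**

I. (Smoothness and homogeneity.) Each $q_i$ is $C^2$ on $\mathbb R^p\setminus\{0\}$ and positively homogeneous of degree $L>1$.

II. (Initialization.) For a given $\gamma>0$, the point $w(0)$ belongs to
$$\mathcal W_\gamma=\Big\{w:\ Q(w)\ge\gamma\max(1,\|w\|^L),\ \ \min_j|\partial_j\mathcal L(w)|\ge\gamma\|\nabla\mathcal L(w)\|\Big\}.$$

The first condition in II is quantitative separability. The second is the usual nondegeneracy condition for results that are uniform in $\varepsilon$ (compare Zhang et al., 2024). Every point with $\mathcal L<\ell(0)$ and no vanishing partial derivative lies in some $\mathcal W_\gamma$.

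### 3.2 KKT Points

The $L^2$ max-margin problem is
$$\min\tfrac12\|w\|^2\quad\text{subject to }q_i(w)\ge1\ \text{ for all }i.\tag{P}$$
By homogeneity, a unit vector $\bar w$ is along a KKT point of (P) exactly when $q_{\min}(\bar w)>0$ and $\bar w$ is a nonnegative combination of those $\nabla q_i(\bar w)$ for which $q_i(\bar w)=q_{\min}(\bar w)$.

**Notations.** We write $\alpha=1-1/L$, $H=\log(1/\varepsilon)$ and $\hat w=w/\|w\|$. Unmarked norms are Euclidean, $\Delta X_k=X_{k+1}-X_k$, and $0^0=1$.

## 4. Main Results

All statements hold for both algorithms and both losses.

### 4.1 Margin Maximization below the Threshold

**Theorem 2.** *Under Assumption 1, there are $c,\gamma_1>0$, depending only on the $q_i$, $\gamma$, $b$ and $b_1$, such that the following holds. If $0<\varepsilon\le c$ and $0<\eta\le cH^{-\alpha}$, then:*

- *$\mathcal L(w(k))$ decreases to zero;*
- *the normalized margin is at least $\gamma_1$ for all $k$;*
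- *every limit point of $\hat w(k)$ is along a KKT point of (P).*

### 4.2 Failure above the Threshold

**Theorem 3.** *Fix $b$, $b_1$ and an integer $L\ge2$. For the diagonal linear network $\Phi(w,x)=\sum_jw_j^Lx_j$, there are a dataset and constants $\gamma,\eta_0,C>0$ with the following property.*

*For each $0<\eta\le\eta_0$ there is a nonempty open set $\mathcal O_\eta\subset\mathcal W_\gamma$ such that, whenever*
$$0\le\varepsilon\le\exp\big(-(C/\eta)^{1/\alpha}\big),$$
*every run from $\mathcal O_\eta$ satisfies:*

- *all examples are classified correctly at all times;*
- *$\inf_k\mathcal L(w(k))>0$;*
- *$\hat w(k)$ converges to a vector $\bar w$ with $q_{\min}(\bar w)=0$.*

*In particular, $\bar w$ is not along a KKT point of (P).*

Let $\eta^*(\varepsilon)$ be the supremum of all $\bar\eta$ such that, for every $\eta\le\bar\eta$ and every start in $\mathcal W_\gamma$, all limit directions are along KKT points. Applying Theorem 3 with $\eta=CH^{-\alpha}$ gives the matching bound.

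**Corollary 1.** *As $\varepsilon\to0$, we have $\eta^*(\varepsilon)=\Omega(H^{-\alpha})$ for every network satisfying Assumption 1, and $\eta^*(\varepsilon)=\Theta(H^{-\alpha})$ for the instance in Theorem 3.*

### 4.3 Discussions

The exponent comes from comparing two scales. A step of size $\eta$ changes the outputs by about $\eta\|w\|^{L-1}$, so the gradient varies slowly until $\|w\|\asymp\eta^{-1/(L-1)}$. The stability constant begins to shorten the steps at $\|w\|\asymp H^{1/L}$. Margin maximization is guaranteed when the second scale is reached first.

The threshold is a worst case over $\mathcal W_\gamma$, which contains points of arbitrarily large norm. In Theorem 3 the network, the data and $\gamma$ are fixed, but the initial norm has order $\eta^{-1/(L-1)}$. We do not prove failure from an initial point independent of $\eta$. The constants in both theorems are not optimized.

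## 5. Proof Sketch

### 5.1 Controlling the Surrogate Margin

We divide the run according to the value of $Q$. While $Q\le H/4$, the optimizer is close to sign descent, and an $L^\infty$ version of the surrogate margin is almost monotone. While $H/4<Q<H$, a crude angle estimate suffices, because $Q$ changes by a bounded factor. Once $Q\ge H$, the optimizer is gradient descent up to a summable error. Each stage costs a constant factor in the margin. Appendix A gives the full proof.

### 5.2 A Travelling Wave

We arrange coordinates and examples on a ring, with example $i$ depending mainly on coordinate $i$. If that coordinate lies one step below the others, example $i$ dominates the gradient. It raises coordinate $i$ and, through a small negative feature, lowers coordinate $i+1$. The conditioner turns this small gradient into a full step, so example $i+1$ dominates next. Two further features cancel the motion due to momentum.

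Each upward step is slightly shortened by the memory of the preceding downward step. The ring therefore drifts inward, although the sum of the negative gradients points outward. As the norm shrinks, the other examples become less negligible and push outward. The two effects balance at a finite norm. Appendix B gives the full proof.

## 6. Conclusion

On smooth homogeneous networks, the max-margin theorem for RMSProp and Adam extends from $\eta=O(\sqrt\varepsilon)$ to $\eta=O((\log\frac1\varepsilon)^{-(1-1/L)})$, and in the worst case no further. It remains open whether the same threshold governs random initialization at a fixed scale.

## References

- Bock, S. and Weiß, M. Non-convergence and limit cycles in the Adam optimizer. ICANN, 2019.
- Fan, C. and Szepesvári, C. On the two faces of Adam in separable linear classification. arXiv:2609.33904, 2026.
- Gronich, E. and Vardi, G. The implicit bias of Adam and Muon on smooth homogeneous neural networks. arXiv:2602.16340, 2026a.
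- Gronich, E. and Vardi, G. Watch your step: Adam's margin maximization bias depends on the learning rate schedule. arXiv:2611.01929, 2026b.
- Loh, K., Mireles James, J. D., Xu, Z., and Tao, M. The dynamics of RMSProp beyond the stability threshold. arXiv:2610.30078, 2026.
- Lyu, K. and Li, J. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- Reddi, S. J., Kale, S., and Kumar, S. On the convergence of Adam and beyond. ICLR, 2018.
- Tsilivis, N., et al. Flavors of margin: Implicit bias of steepest descent in homogeneous neural networks. ICLR, 2025.
- Wang, B., Meng, Q., Chen, W., and Liu, T.-Y. The implicit bias for adaptive optimization algorithms on homogeneous neural networks. ICML, 2021. arXiv:2012.06244.
- Wang, B., Meng, Q., Zhang, H., Sun, R., Chen, W., Ma, Z.-M., and Liu, T.-Y. Does momentum change the implicit regularization on separable data? NeurIPS, 2022.
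- Xie, S. and Li, Z. Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization. ICML, 2024.
- Zhang, C., Zou, D., and Cao, Y. The implicit bias of Adam on separable data. NeurIPS, 2024.

---

## A. Proof of Theorem 2

Set
$$C_0=\max\Big\{\sqrt{\tfrac{p}{1-b}},\ \tfrac1{1-b^{7/8}}\Big\},\qquad C_1=2(1+p)C_0,\qquad \gamma_1=\frac{\gamma}{e^2(2\sqrt p)^L5^{C_1}}.$$
In this appendix, $C$ and the constants in $\asymp$ depend only on the $q_i$, $\gamma$, $b$ and $b_1$. The constant $c$ is chosen last, sufficiently small.

### A.1 Basic Estimates

Let $\pi_i=\ell'(q_i)/\ell'(Q)\in(0,1]$. Then
$$\nabla Q=\sum_i\pi_i\nabla q_i,\qquad f=|\ell'(Q)|\,\nabla Q.$$
We have $\sum_i\pi_i\ge1$. For the exponential loss this is an equality. For the logistic loss it follows from $|\ell'|=1-e^{-\ell}$ and the subadditivity of $1-e^{-x}$. Euler's identity therefore gives
$$\langle\nabla Q,w\rangle\ge LQ\qquad\text{when }Q>0.\tag{1}$$
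Also,
$$\nabla^2Q=\sum_i\pi_i\nabla^2q_i+\sum_i\frac{\ell''(q_i)}{\ell'(Q)}\nabla q_i\nabla q_i^\top-\frac{\ell''(Q)}{\ell'(Q)}\nabla Q\nabla Q^\top.$$
Since $0<\ell''\le|\ell'|$, homogeneity yields
$$\|\nabla Q\|\le C\|w\|^{L-1},\qquad \|\nabla^2Q\|\le C\big(\|w\|^{L-2}+\|w\|^{2L-2}\big).\tag{2}$$

The vector $u(k)$ is an average of the $f(k-i)$ with weights at most $b^i$. The vector $m(k)$ is a combination of the $f(k-i)^2$ with weights at most $b^i$ and total weight at most one. Moreover $u^2\le M\le m/(1-b)$, so $|s_j|\le(1-b)^{-1/2}$.

Write $Q_t=Q(w(t))$. We will prove by induction that
$$Q_0\le\dots\le Q_k\quad\text{and}\quad\tilde\gamma_t\ge\gamma_1\ \text{ for }t\le k.\tag{$I_k$}$$
This holds for $k=0$. Under $(I_k)$ we have $Q_t\ge\gamma$, and (1) and (2) give, for $t\le k$,
$$\|w(t)\|\asymp Q_t^{1/L},\qquad\|\nabla Q_t\|\asymp Q_t^\alpha,\qquad\|f(t)\|\asymp Q_t^\alpha e^{-Q_t}.\tag{3}$$
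Define
$$\mu_t=\min\Big\{1,\frac{\|f(t)\|}{\sqrt\varepsilon}\Big\},\qquad\kappa_t=\eta Q_t^\alpha\mu_t,\qquad\chi_t=\frac{\|f(t)\|_1}{\|f(t)\|_1+p\sqrt\varepsilon}\ge\frac{\mu_t}{1+p}.$$
If $Q_t\le H$, then $\kappa_t\le\eta H^\alpha\le c$. If $Q_t\ge H$, then (3) gives
$$\mu_t\le CQ_te^{-Q_t/2},\qquad\kappa_t\le C\eta Q_t^2e^{-Q_t/2}.\tag{4}$$
Thus $\kappa_t\le Cc$ in all cases.

**Lemma 1.** *Under $(I_k)$, at every time $t\le k$,*
$$\|s\|\le C_0\mu,\qquad\|u-f\|\le C\kappa\|f\|,\qquad\sqrt{m_j}\le|f_j|+C\kappa\|f\|,\tag{5}$$
$$|\Delta Q-\eta\langle\nabla Q,s\rangle|\le C\kappa^2,\tag{6}$$
$$\Delta Q\asymp\kappa,\qquad\Delta\log Q\ge(1-C\kappa)\,\eta\chi\,\|\nabla Q\|_1/Q.\tag{7}$$

*Proof.* We first show by induction on $t$ that
$$\|f(t-i)\|\le b^{-i/8}\|f(t)\|\qquad(0\le i\le t).\tag{8}$$
Given (8) at time $t$, we have $\|u\|\le\|f\|/(1-b^{7/8})$ and hence $\|s\|\le C_0\mu$. By (3),
$$\|\Delta w\|\le C\kappa Q^{-\alpha}\le\|w\|/2.$$
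On the segment from $w(t)$ to $w(t+1)$, (2) gives $\|\nabla^2Q\|\le CQ_t^{2\alpha}$. This proves (6), as well as $|\Delta Q|\le C\kappa$ and $\|\Delta\nabla Q\|\le C\kappa\|\nabla Q\|$. Since $\log|\ell'|$ is $1$-Lipschitz,
$$\|f(t+1)-f(t)\|\le C\kappa_t\|f(t)\|.$$
For small $c$, this gives (8) at time $t+1$.

By (8) and the monotonicity of $Q$, we have $\kappa_{t-i}\le b^{-i/8}\kappa_t$. Summing the last display gives
$$\|f(t-i)-f(t)\|\le Ci\,b^{-i/4}\kappa_t\|f(t)\|.$$
The rest of (5) follows from the bounds on the weights, using Minkowski's inequality for $\sqrt{m_j}$.

By Cauchy–Schwarz and (5),
$$\langle u,s\rangle\ge\frac{\|u\|_1^2}{\sum_j\sqrt{\varepsilon+m_j}}\ge(1-C\kappa)\chi\|f\|_1.$$
Furthermore, $|\langle u-f,s\rangle|\le C\kappa\chi\|f\|_1$ and $\kappa\le C\eta\chi\|\nabla Q\|_1$. With (6), these give
$$\Delta Q\ge(1-C\kappa)\eta\chi\|\nabla Q\|_1\ge\kappa/C.$$
Finally, $\Delta Q/Q\le C\kappa$ implies $\Delta\log Q\ge(1-C\kappa)\Delta Q/Q$. ∎

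In particular, $0<\Delta Q\le1$ for small $c$.

**Lemma 2.** *Under $(I_k)$, we have $\|w(t)\|_\infty\le R_t:=2\|w(0)\|+\eta t$ for $t\le k+1$.*

*Proof.* By (3) and the monotonicity of $Q$, we have $\|f(t)\|\le C\|f(0)\|$ for $t\le k$. Fix a coordinate and omit its index. Assumption 1.II gives
$$b^tM(0)\le M(t)\le CM(0).$$
Put
$$A_t=\frac{1-b_1}{(1-b)M(t)}\sum_{i=0}^tb_1^if(t-i)^2\le\frac1{1-b}.$$
Jensen's inequality gives $s(t)^2\le A_t/(1-b_1^{t+1})\le A_t+Cb^t$. Substituting $f(t)^2=M(t)-bM(t-1)$ and using $x\ge1+\log x$, we obtain
$$\begin{aligned}
A_t&=\frac{1-b_1}{1-b}\Big[1-(b-b_1)\sum_{i=1}^tb_1^{i-1}\frac{M(t-i)}{M(t)}\Big]\\
&\le1+Cb^t+\frac{(1-b_1)(b-b_1)}{1-b}\sum_{i=1}^tb_1^{i-1}\log\frac{M(t)}{M(t-i)}.
\end{aligned}$$
For $i\le T\le k$, telescoping gives
$$\sum_{t=i}^T\log\frac{M(t)}{M(t-i)}=\sum_{t=T-i+1}^T\log M(t)-\sum_{t=0}^{i-1}\log M(t)\le Ci^2.$$
Hence $\sum_{t=0}^Ts(t)^2\le T+1+C$. The same bound holds for $\sum_{t=0}^T|s(t)|$, because $|s|\le(1+s^2)/2$. For small $c$ we have $C\eta\le\|w(0)\|$, and the lemma follows. ∎

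### A.2 Lower Bound for the Surrogate Margin

**Lemma 3.** *$(I_k)$ holds for every $k$.*

*Proof.* Assume $(I_k)$. Lemma 1 gives $Q_{k+1}>Q_k$. We divide the steps $t\le k$ into three consecutive, possibly empty, stages.

*Stage I: $Q_t\le H/4$.* By (3), $\|f\|\ge\varepsilon^{1/4}/C$, so $1-\chi\le C\varepsilon^{1/4}$. By (1) and Lemma 2, $\|\nabla Q\|_1/Q\ge L/R_t$. Thus (7) gives
$$\Delta\log Q_t\ge\big(1-C(\varepsilon^{1/4}+\eta Q_t^\alpha)\big)L\,\Delta\log R_t.$$
The total decrease of $\log(Q_t/R_t^L)$ in this stage is therefore at most
$$C\sum_t(\varepsilon^{1/4}+\eta Q_t^\alpha)\,\Delta\log Q_t\le C\Big(\varepsilon^{1/4}\log\frac H\gamma+\frac{\eta H^\alpha}\alpha\Big)\le1.$$
Since $\|w(t)\|\le\sqrt p\,R_t$, we have $\tilde\gamma\ge\gamma/(e(2\sqrt p)^L)$ after each step of this stage.

*Stage II: $H/4<Q_t<H$.* By (1), (5) and (7),
$$\Delta\log Q\ge\frac{L\eta\mu}{2(1+p)\|w\|}\ge\frac L{C_1}\,\Delta\log\|w\|.$$
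The total increase of $\log Q$ in this stage is at most $\log\frac{H+1}{H/4}\le\log5$. Hence $\tilde\gamma$ decreases by at most a factor $5^{C_1}$.

*Stage III: $Q_t\ge H$.* Put $\delta_t=Q_t^2e^{-Q_t/2}$ and $\xi_t=\eta\mu_t/\|w(t)\|\le C\kappa_t$. By (4) and (5), $\mu=\|f\|/\sqrt\varepsilon$ and $\|\sqrt\varepsilon\,s-f\|\le C\delta\|f\|$. That is,
$$\Big\|\frac{\Delta w}{\|w\|}-\xi\frac{\nabla Q}{\|\nabla Q\|}\Big\|\le C\delta\xi.\tag{9}$$
Let $\vartheta$ be the angle between $w$ and $\nabla Q$. From (1), (6) and (9),
$$\Delta\log Q\ge(1-C\delta)L\xi,\qquad\Delta\log\|w\|\le\xi(\cos\vartheta+C\delta).$$
Consequently,
$$\Delta\log\tilde\gamma\ge L\xi(1-\cos\vartheta)-C\delta\xi.\tag{10}$$
Since $\xi\le C\Delta Q$ and $\Delta Q\le1$, the error terms sum to at most $C\int_H^\infty x^2e^{-x/2}\,dx\le1$.

Combining the three stages gives $\tilde\gamma_{k+1}\ge\gamma_1$. ∎

### A.3 Convergence to KKT Points

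If $Q_t$ were bounded, then $\kappa_t$ would be bounded below by (3), contradicting (7). Hence $Q_t\to\infty$, the loss decreases to zero, and $\|w(t)\|\to\infty$.

The run eventually stays in Stage III. There, (9) gives $\sum_t\xi_t=\infty$ and $\|\Delta\hat w(t)\|\le4\xi_t$. Since $\tilde\gamma$ is bounded above, (10) gives $\sum_t\xi_t(1-\cos\vartheta_t)<\infty$.

Let $\bar w$ be a limit point of $\hat w(t)$. We claim that $\hat w(t)\to\bar w$ and $\vartheta_t\to0$ along a common subsequence. Otherwise, for some $r>0$, we have $1-\cos\vartheta_t\ge r$ at all large times with $\|\hat w(t)-\bar w\|<2r$. The $\xi_t$ at these times are then summable. However, the direction comes within $r$ of $\bar w$ at arbitrarily late times. After each such time it either leaves the ball of radius $2r$ or stays there forever. In both cases the subsequent $\xi_t$ inside the ball sum to at least $r/4$, a contradiction.

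Pass to a further subsequence on which each $\pi_i$ converges to some $\bar\pi_i$. Since $\pi_i\le2e^{q_{\min}-q_i}$, we have $\bar\pi_i=0$ whenever $q_i(\bar w)>q_{\min}(\bar w)$. Moreover,
$$\nabla Q/\|w\|^{L-1}\to\sum_i\bar\pi_i\nabla q_i(\bar w).$$
This limit has norm at least $L\gamma_1$ by (1), and it is a positive multiple of $\bar w$ by the claim. Since $q_{\min}(\bar w)\ge\gamma_1$, Theorem 2 follows. ∎

## B. Proof of Theorem 3

Symbols introduced in Appendix A are redefined here. Put $h=\eta(1-b_1)/\sqrt{1-b}$. The update can be written as
$$w(k+1)-w(k)=h\varphi_k\frac{U(k)}{\sqrt{\varepsilon_k+M(k)}},\qquad0\le\varepsilon_k\le\frac\varepsilon{1-b}.\tag{11}$$
Here $\varphi_k=1$ for RMSProp and $\varphi_k=\sqrt{1-b^{k+1}}/(1-b_1^{k+1})$ for Adam. In both cases $\varphi_k=1+O(b^k)$. Cauchy–Schwarz gives $|U|\le\sqrt{M/(1-b_1)}$, so each coordinate moves by $O(h)$ per step.

### B.1 Construction

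**Parameters.** For a large integer $n$, let
$$P=2n,\qquad\tau=b^{n/14},\qquad r=\frac{b_1}{\sqrt b}\le\sqrt b,\qquad D=\frac1{1-r}.$$
Set $(\nu,\mu)=(1,b_1)$ if $b_1>0$, and $(\nu,\mu)=(2,b/2)$ if $b_1=0$.

The symbols $O$ and $\Theta$ hide constants depending only on $b,b_1,L$. The symbol $\tilde O$ also hides powers of $n$. We write $X\approx Y$ for $X=Y(1+\tilde O(\tau^{3/4}))$. We first fix $n$ large and then take $\eta$ small. Terms written $o(1)$ tend to zero with $\eta$, uniformly in time, and we take them to be smaller than $\tau$.

Define $S$, $\bar K$, $K_0$ and $R$ by
$$S=\sum_{m=1}^{n-2}b^{-m/2}\sum_{i=0}^{m-1}b_1^i=\Theta(\tau^{-7}),\qquad Se^{-\bar K}=\mu D\tau^{1+\nu},$$
$$K_0=\frac{14\log(1/\tau)}{\sqrt{1-b}},\qquad LR^{L-1}h=K_0.$$
Then $e^{-\bar K}=\Theta(\tau^{8+\nu})$ and $\bar K+2\le K_0=O(n)$. We assume that
$$\varepsilon\le e^{-2R^L}.\tag{12}$$
Since $R^L=(K_0/(Lh))^{1/\alpha}$, this is the condition in Theorem 3 for a suitable $C$.

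**Data.** Coordinates and examples are indexed by $\mathbb Z_P\cup\{*\}$. All labels are $+1$, and
$$x_i=e_i-\tau e_{i+1}-\tau e_{i+n}+\tau^4e_{i+n+1}\quad(i\in\mathbb Z_P),\qquad x_*=\tau^Le_*-\tau^{12}\sum_{j\in\mathbb Z_P}e_j.$$
The entries of each $x_i$, $i\in\mathbb Z_P$, sum to $A=1-2\tau+\tau^4$. From now on, coordinate and example indices other than $*$ lie in $\mathbb Z_P$.

**Reference motion.** Shift time by setting $t=k-n$, so that the run starts at $t=-n$. At time $t\ge0$, example $t\bmod P$ is called *active*, and coordinate $j$ has *age* $(t-j)\bmod P$. We prescribe the following reference steps, in units of $h$, where $1\le m\le n-2$.

| Age of $j$ | Entry $j$ of the active example | Reference step |
|---|---|---|
| $0$ | $1$ | $1$ |
| $m$ | $0$ | $r^m$ |
| $n-1$ | $\tau^4$ | $1$ |
| $n$ | $-\tau$ | $-1$ |
| $n+m$ | $0$ | $-r^m$ |
| $2n-1$ | $-\tau$ | $-1$ |

These steps sum to zero over one period. Let $a(\theta)$ be the sum of the steps at ages below $\theta$. Then
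$$a(0)=0,\qquad1\le a(\theta)\le D+1\ \ (\theta\ne0),\qquad a(n+m)\le1+Dr^m.\tag{13}$$

We say that $j$ is *kicked* at ages $0,n-1,n,2n-1$. Let $t_j\in[0,n]$ be the time of its first kick. Before $t_j$, its reference step is $-v_t$, the response to a constant gradient:
$$v_t=\varphi_k\frac{\sum_{i=0}^kb_1^i}{(\sum_{i=0}^kb^i)^{1/2}},\qquad k=t+n.$$
For both algorithms, $\sqrt{1-b}\le v_t=O(1)$. Define the reference heights by
$$a_j(t)=a\big((t-j)\bmod P\big)\quad(t\ge t_j),\qquad a_j(t)=a_j(t+1)+v_t\quad(-n\le t<t_j).$$
All heights are $O(n)$. For $t<0$ they are at least $\sqrt{1-b}$. For $t\ge0$, the active index has height zero and all others have height at least one.

**Initialization.** Take $w_j=R+ha_j(-n)$, and choose $w_*>0$ so that $q_*(w)=AR^L$. Then $\tau w_*=\Theta(R)$. Let $\mathcal O_\eta$ be the open $L^\infty$ ball of radius $\tau h$ around this point.

### B.2 Gradients near the Reference Motion

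For a run from $\mathcal O_\eta$, define $\rho(t)\in\mathbb R$ and $z(t)\in\mathbb R^P$ by
$$w_j(t)=\rho(t)+h\big(a_j(t)+z_j(t)\big),\qquad\sum_jz_j(t)=0.$$
Let $d_j=\Delta w_j/h-\Delta a_j$ be the error in a step, and let $\bar d$ be its mean over $j$. Then
$$\Delta\rho=h\bar d,\qquad\Delta z_j=d_j-\bar d.\tag{14}$$
Put
$$K=L\rho^{L-1}h,\qquad E=L\rho^{L-1}e^{-A\rho^L},\qquad E_j=Ee^{-Kz_j},$$
and let $E_R$ be the value of $E$ at $\rho=R$.

We will prove the following statement for every $t$:
$$\begin{gathered}
|d_j(s)|\le\tau^{3/4}\quad\text{for all }j\text{ and }s<t;\\
\|z(s)\|\le2\tau^{1/2},\quad K(s)\ge\bar K-2,\quad\rho(s)\le R+2h\tau^{1/2}\quad\text{for }s\le t.
\end{gathered}\tag{$J_t$}$$
It holds at $t=-n$, where $\|z\|=\tilde O(\tau)$ and $|\rho-R|\le\tau h$.

Under $(J_t)$, the following facts hold up to time $t$.

- We have $K=\Theta(n)$ and $\rho=\Theta(R)$, which tends to infinity as $\eta\to0$. Also $E_j=\Theta(E)$.
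- By (14), over $O(n)$ steps $K$ changes by $o(1)$ and each $E_j$ changes by a factor $\approx1$.
- Since $E$ decreases in $\rho$ for large $\rho$, we have $E\ge E_R/2$. Since $A<1$, (12) then gives $\varepsilon_k\le\tau^{30}E^2$ for small $\eta$.

**Lemma 4.** *Assume $(J_t)$, and let $s\le t$. If $s<t_j$, then*
$$f_j(s)=-\tau^{12}E_R\big(1+\tilde O(\tau)\big).\tag{15}$$
*If $s\ge0$ and example $i$ is active, then $f_j(s)=F_j+\beta_j$, where*
$$F_j\approx x_{i,j}E_i,\qquad|\beta_j|=O(\tau^{8+\nu}E).\tag{16}$$
*If also $j\ne i$, then*
$$\beta_j=E_je^{-K}\big(e^{-K(a_j-1)}+\tilde O(\tau)\big)+O(\tau^{12}E).\tag{17}$$

*Proof.* Taylor expansion gives $w_j^L=\rho^L+K(a_j+z_j)+o(1)$, because $\rho^{L-2}h^2=Kh/(L\rho)\to0$. Hence, for every ring example,
$$q_i=A\rho^L+K(a_i+z_i)+\tilde O(\tau).\tag{18}$$
For either loss, $|\ell'(q)|=e^{-q}(1+O(e^{-q}))$ when $q\ge0$. Thus example $i$ contributes
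$$x_{i,j}E_ie^{-Ka_i}\big(1+\tilde O(\tau)\big)\tag{19}$$
to $f_j$.

The coordinate $w_*$ is increasing, since $f_*>0$ whenever $w_*>0$. Each $w_j$ starts above $R-h$ and stays below $R+\tilde O(1)h$. Therefore
$$q_*\ge AR^L-\tilde O(\tau).\tag{20}$$
So example $*$ contributes $O(\tau^{12}E_R)=O(\tau^{12}E)$ to $f_j$. For $s\ge0$, let $F_j$ be the contribution of the active example. All other heights are at least one, so (19) gives (16) and (17).

For $s\le n$, each step changes $q_*$ by $O(\tau K_0)$. Example $*$ then contributes $-\tau^{12}E_R(1+\tilde O(\tau))$. If $s<t_j$, all ring examples with $x_{i,j}\ne0$ have height at least $\sqrt{1-b}$. As $K=K_0+o(1)$ at these times, they contribute $O(\tau^{14}E_R)$. This proves (15). ∎

### B.3 The Drift over One Period

**Lemma 5.** *Under $(J_t)$, we have $|d_j(s)|=\tilde O(\tau)$ for all $s\le t$. Moreover, if $T\ge P$ and $T+P-1\le t$, then*
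$$\sum_{s=T}^{T+P-1}d_j(s)=\mu D\tau^\nu\Big[\lambda-1-\nu K(z_j-z_{j-1})-\lambda K(z_j-z_{j+n})+\tilde O(\tau^{3/4})\Big].\tag{21}$$
*Here $K$ and $z$ are evaluated at time $T$, and $\lambda=e^{\bar K-K}\le e^2$.*

*Proof.* Fix $j$ and omit it from $U,M,F,\beta$. For $s<t_j$, substituting (15) in (11) gives $d_j(s)=\tilde O(\tau)$. For $s\ge0$ we have $\varphi_k=1+O(\tau^{14})$, which is absorbed in the errors below.

*Kicks.* Suppose that $|\beta|$, $\sqrt{\varepsilon_k}$ and the previous value of $\sqrt M$ are all $O(\zeta|F|)$ for a small $\zeta$. After the kick,
$$U=F(1+O(\zeta)),\qquad\sqrt M=|F|(1+O(\zeta)),$$
and the step is $\operatorname{sign}F+O(\zeta)$. In particular $\sqrt M\le2|F|$, so constants do not accumulate between periods.

*Steps between kicks.* Suppose that a kick at age $0$ or $n$ leaves the state $(U_0,M_0)$. After $m\le n-2$ further steps, (16) gives
$$U=b_1^mU_0+\sum_{i=0}^{m-1}b_1^i\beta^{(m-i)},\qquad\varepsilon_k+M=b^mM_0+O(\tau^{16+2\nu}E^2).$$
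Here $\beta^{(l)}$ is the value of $\beta$ at $l$ steps after the kick. Since $b^m\ge\tau^{14}$ and $M_0=\Omega(\tau^2E^2)$, the step equals
$$r^m\frac{U_0}{\sqrt{M_0}}+\frac{\sum_{i=0}^{m-1}b_1^i\beta^{(m-i)}}{b^{m/2}\sqrt{M_0}}+O(\tau^{2\nu}).\tag{22}$$
The middle term is $O(\tau^{1+\nu})$ after a kick at age $0$, and $O(\tau^\nu)$ after a kick at age $n$. At $m=n-2$, we have $\sqrt M=O(\tau^7\sqrt{M_0})$.

Before the first kick, $\sqrt M=O(\tau^{12}E)$ by (15). Induction over successive kicks now gives the following bounds.

| Age | Order of $\lvert F\rvert$ | Previous $\sqrt M$ | $\zeta$ |
|---|---|---|---|
| $n-1$ | $\tau^4E$ | $O(\tau^7E)$ | $\tau^3$ |
| $n$ | $\tau E$ | $O(\tau^4E)$ | $\tau^3$ |
| $2n-1$ | $\tau E$ | $O(\tau^8E)$ | $\tau^3$ |
| $0$ | $E$ | $O(\tau E)$ | $\tau$ |

Together with (22), this proves $d_j(s)=\tilde O(\tau)$.

We turn to (21). Each age occurs once in the sum. The kicks at ages $n-1$, $n$ and $2n-1$ contribute $O(\tau^3)=O(\tau^{1+\nu})$.

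*Ages $0,\dots,n-2$.* As $T\ge P$, each relevant kick at age $0$ directly follows a kick at age $2n-1$. That kick leaves
$$U_{\rm old}=-\sqrt{M_{\rm old}}\,(1+O(\tau^3)),\qquad\sqrt{M_{\rm old}}\approx\tau E_{j-1}.$$
At age $0$, put $\omega=\sqrt{M_{\rm old}}/f_j\approx\tau e^{K(z_j-z_{j-1})}$. Then
$$\frac{U_0}{\sqrt{M_0}}=\frac{1-b_1\omega(1+O(\tau^3))}{\sqrt{1+b\omega^2}}=1-\mu\omega^\nu+O(\tau^{1+\nu}).$$
By (22) and $\sum_{m=0}^{n-2}r^m=D+O(\tau^7)$, these ages contribute
$$-\mu D\tau^\nu\big[e^{\nu K(z_j-z_{j-1})}+\tilde O(\tau^{3/4})\big].\tag{23}$$

*Ages $n+1,\dots,2n-2$.* Here $U_0/\sqrt{M_0}=-1+O(\tau^3)$ and $\sqrt{M_0}\approx\tau E_{j+n}$. By (13) and (17),
$$\beta^{(l)}=E_je^{-K}\big(1+O(Kr^l)+\tilde O(\tau^{3/4})\big)+O(\tau^{12}E).$$
Insert this in (22) and sum over $m$. Since $b_1^ir^{m-i}\le b^{m/2}$, the contribution is
$$\frac{E_je^{-K}}{\tau E_{j+n}}\Big(S\big(1+\tilde O(\tau^{3/4})\big)+\tilde O(1)\Big)+O(\tau^{11}S)+\tilde O(\tau^{1+\nu}).$$
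By the definition of $\bar K$, this equals
$$\mu D\tau^\nu\big[\lambda e^{-K(z_j-z_{j+n})}+\tilde O(\tau^{3/4})\big].\tag{24}$$

Add (23) and (24), and expand the exponentials using $K^2\|z\|^2=\tilde O(\tau)$. This gives (21). ∎

### B.4 Stability for All Time

**Lemma 6.** *$(J_t)$ holds for every $t$.*

*Proof.* Assume $(J_t)$. Lemma 5 gives $|d_j(t)|\le\tau^{3/4}$. We claim that at each positive multiple $T$ of $P$ with $T\le t+1$,
$$\|z(T)\|\le\tau^{1/2},\qquad K(T)\ge\bar K-1,\qquad\rho(T)\le\rho(P)\le R+h\tau^{1/2}.\tag{25}$$
For $T=P$ this follows from (14), since only $3n$ steps have passed. We also have $K(P)=K_0+o(1)\ge\bar K+1$. Now suppose that (25) holds at $T$ and that $T+P\le t+1$.

*The shape of the wave.* Let $(\Sigma z)_j=z_{j-1}$, and put $\delta=\mu D\nu K\tau^\nu$ and $\delta'=\mu D\lambda K\tau^\nu$. Both are at most $1/4$. By (14) and (21), with $z=z(T)$,
$$z(T+P)=\tfrac12\big[(1-2\delta)z+2\delta\Sigma z\big]+\tfrac12\big[(1-2\delta')z+2\delta'\Sigma^nz\big]+\tilde O(\tau^{\nu+3/4}).$$
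The second bracket has norm at most $\|z\|$. The first has squared norm
$$\|z\|^2-2\delta(1-2\delta)\|z-\Sigma z\|^2.$$
Since $z$ has mean zero, $\|z-\Sigma z\|\ge2\sin(\pi/P)\|z\|\ge4\|z\|/P$. Therefore
$$\|z(T+P)\|\le\Big(1-\frac{4\delta}{P^2}\Big)\tau^{1/2}+\tilde O(\tau^{\nu+3/4})\le\tau^{1/2}.$$
The last inequality holds because $\delta=\Theta(n\tau^\nu)$ and $\tau$ is exponentially small in $n$.

*The scale of the wave.* Averaging (21) over $j$ gives
$$\rho(T+P)-\rho(T)=h\mu D\tau^\nu\big[e^{\bar K-K(T)}-1+\tilde O(\tau^{3/4})\big].$$
Thus $\rho$ decreases if $K(T)\ge\bar K+\frac12$ and increases if $K(T)\le\bar K-\frac12$. In every case $K$ changes by only $o(1)$. Since $K$ is increasing in $\rho$, the interval $[\bar K-1,K(P)]$ is preserved. This proves (25).

Time $t+1$ is at most $3n$ steps after the initial time or after a time satisfying (25). By (14), the remaining bounds in $(J_{t+1})$ follow. ∎

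### B.5 Completion of the Proof

By Lemma 6, the ring coordinates stay bounded, and (18) and (20) hold at all times. Hence every example is always classified correctly. Equation (18) also gives $q_i\le R^L$ for $i\in\mathbb Z_P$, so
$$\mathcal L(w(k))\ge\ell(R^L)>0\qquad\text{for all }k.$$

The coordinate $w_*$ is increasing. If it were bounded, then $f_*$ would lie between two positive constants, and the steps of $w_*$ would be bounded below. Hence $w_*\to\infty$ and $\hat w(k)\to e_*$. Since $q_i(e_*)=0$ for $i\in\mathbb Z_P$ and $q_*(e_*)>0$, the limit has margin zero.

It remains to check the initialization. On $\mathcal O_\eta$,
$$Q\ge q_{\min}-\log(2N)\ge R^L/2,\qquad\|w\|=O(R/\tau).$$
By (15), the ring coordinates of $f$ have magnitude $\Theta(\tau^{12}E_R)$, while $f_*=\Theta(\tau E_R)$. Thus $\mathcal O_\eta\subset\mathcal W_\gamma$ for some $\gamma>0$ independent of $\eta$ and $\varepsilon$. This proves Theorem 3. ∎
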